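# Multisplitting Beyond Segment Borders: *Optima-Preserving Reduction to Sublinearly Many Cut Points*

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal partitioning of a numerical value range into at most $k$ intervals. Elomaa and Rousu proved for six common evaluation functions that only segment borders need to be tried as cut points. A noisy sample of $n$ examples, however, has $\Theta(n)$ segment borders.

We show that, when the arity and the number of classes are fixed, almost all of them can be discarded. One subset of the segment borders contains an optimal partition for every quasi-concave evaluation function, including the six. Its size is $O(n^{1-\varepsilon})$ on every sample. On random samples whose class probabilities have bounded variation, and are bounded away from zero where positive, its size is $n^{1/3}\log^{O(1)}n$ with high probability. The exponent $1/3$ holds for every fixed arity and number of classes, and it is the best possible.

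As a consequence, all six functions can be optimized exactly in linear expected time on such samples, once sorted, and in strongly subquadratic time on all samples. This includes the non-cumulative Gain Ratio and Normalized Distance.

**Keywords:** numerical attributes, optimal partitions, segment borders, convex hulls, random walks

## 1. Introduction

Many learning algorithms handle a numerical attribute by cutting its range into a few intervals. The cuts are chosen with an evaluation function, which measures how well the intervals separate the classes. When the function is a sum over the intervals, dynamic programming finds the best partition in time quadratic in the number of candidate cut points (Fulton et al., 1995; Elomaa and Rousu, 1999). It is therefore valuable to know in advance which candidates are superfluous.

Fayyad and Irani (1992) restricted the candidates to *boundary points*. Elomaa and Rousu (2004) restricted them further to *segment borders*, where the relative class distribution changes. Their result covers Average Class Entropy (*ACE*), Information Gain (*IG*), Gain Ratio (*GR*), Normalized Distance (*ND*), Gini Index (*GI*), and Training Set Error (*TSE*). On noisy data with distinct attribute values, both reductions save only a constant factor.

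Later work has mostly pruned candidates during the search, for one cost function at a time (Killick et al., 2012; Tatti, 2013; Rigaill, 2015). These methods are often fast, but quadratic in the worst case. Liu et al. (2004) optimized normalized mutual information by fractional programming, which runs the dynamic program repeatedly.

Much more is known for a *single* cut. The best one is a vertex of the convex hull of the cumulative sums of the data. For independent, identically and continuously distributed observations this hull has a polylogarithmic expected number of vertices (Kabluchko et al., 2017). Romano et al. (2023) and Pishchagina et al. (2023) use this in change point detection, and their work is the closest to ours. Under a smooth monotone trend the number of vertices is of order $n^{1/3}$, as is known from the Grenander estimator (Groeneboom, 2011). These results do not cover multisplits, because the ends of a short optimal interval can lie deep inside the hull.

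This paper proves bounds of this kind for any fixed number of cuts. We consider the *essential* cut points, a subset of the segment borders that preserves an optimum of all quasi-concave evaluation functions at once. Our main result, Theorem 4, shows that a random sample has only $n^{1/3}\log^{O(1)}n$ of them when its class distribution has bounded variation and its positive class probabilities are bounded from below. For a piecewise constant distribution the number is polylogarithmic. The exponent $1/3$ cannot be lowered. Without any assumption on the sample, the number is still $O(n^{1-\varepsilon})$.

Our second contribution is an algorithm that carries out the elimination. On the random samples above it leaves so few candidates that the subsequent exact search takes sublinear time, even for *GR* and *ND*. The whole task then takes $O(n)$ expected time after sorting.

Throughout, the arity bound $k$ and the number of classes $m$ are constants. The exponent $\varepsilon>0$ and the powers of the logarithm depend on them. As in earlier work, arithmetic operations, logarithms, and evaluations of an impurity function take unit time.

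Section 2 introduces essential cut points. Section 3 counts them in random samples and Section 4 in arbitrary samples. Section 5 gives the algorithms, and Section 6 concludes.

## 2. Cut point candidates for partitions of bounded arity

Let the sample $S$ consist of $n$ examples sorted by the attribute. *Position* $t$ lies after the first $t$ examples, and $P_t\in\mathbb Z^m$ is the vector of their class frequencies. An interval $[a,b]$ of positions has *length* $b-a$. Examples with equal attribute values form a *bin*. The set $U_0$ consists of the bin borders together with $0$ and $n$. A *segment border* separates two adjacent bins with different relative class distributions.

Put $r=k-1\ge1$. A partition of arity at most $k$ is a sorted tuple $\mathbf t=(t_1\le\dots\le t_r)$ from $U_0$. With $t_0=0$ and $t_k=n$, its subsets have frequency vectors $x_i=P_{t_i}-P_{t_{i-1}}$. Empty subsets account for smaller arities. For a tuple of any length $s$ we write $P(\mathbf t)=(P_{t_1},\dots,P_{t_s})$.

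### 2.1. Quasi-concave evaluation functions

*Definition 1.* An evaluation function that is to be minimized is *quasi-concave* if it has the form $\Phi(P(\mathbf t))$, where $\Phi$ is defined on the convex hull of the vectors $P(\mathbf t)$ and
$$\Phi(\rho x+(1-\rho)y)\ge\min\{\Phi(x),\Phi(y)\}\qquad(0\le\rho\le1).$$
A function that is to be maximized is first negated.

Let $|x|$ be the sum of the coordinates of $x$. A *cumulative* function has the form $\sum_i|x_i|\,\mathit{Imp}(x_i/|x_i|)$ with *Imp* concave, where empty subsets contribute zero. The functions *ACE*, *GI*, and *TSE* are cumulative. Further, $IG=H(S)-ACE$, where $H(S)$ is the class entropy of the sample. Finally, $GR=IG/\kappa$ and $ND=1-IG/\lambda$, where
$$\kappa=-\sum_i\frac{|x_i|}{n}\log\frac{|x_i|}{n},\qquad \lambda=-\sum_{i,j}\frac{x_{ij}}{n}\log\frac{x_{ij}}{n}.$$
Logarithms are natural and $0/0=0$.

**Theorem 1.** *All cumulative functions, as well as IG, GR, and ND, are quasi-concave.*

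**Proof:** Concavity of *Imp* makes $|x|\,\mathit{Imp}(x/|x|)$ concave on the non-negative orthant, and the $x_i$ are affine in $P(\mathbf t)$. Hence cumulative functions are concave and *IG* is convex. The entropies $\kappa$ and $\lambda$ are concave, and $0\le IG\le\kappa\le\lambda$. For $c\ge0$ the set $\{IG/\kappa\le c\}$ therefore equals the convex set $\{IG-c\kappa\le0\}$. The same holds for $\lambda$. □

### 2.2. Essential cut points

Reducing convex optimization over partitions to the vertices of a polytope is a standard idea (Hwang et al., 1999). Pachter and Sturmfels (2004) use such polytopes for labelings of sequences. Our concern is the number of positions that the vertices use.

*Definition 2.* Let $U$ be a set of positions. A sorted tuple $\mathbf t$ from $U$ is *extreme in $U$* if $P(\mathbf t)$ is not a convex combination of the vectors of other sorted tuples from $U$ of the same length. The set $E_r(U)$ consists of the entries of the extreme tuples of length at most $r$. The *essential cut points* are the elements of $E_r(U_0)\setminus\{0,n\}$.

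**Lemma 1.**

(a) *If $\mathbf t$ is extreme in $U$, then its entries in an interval $J$, if any, form a tuple that is extreme in $U\cap J$. In particular, $E_r(U)\cap J\subseteq E_r(U\cap J)$.*

(b) *A tuple stays extreme when a copy of a repeated entry is deleted, or when $\min U$ is prefixed to it.*

(c) *If $E_r(U)\subseteq U'\subseteq U$, then $E_r(U')=E_r(U)$.*

**Proof:** (a) Replacing the entries in $J$ by another sorted tuple from $U\cap J$ keeps $\mathbf t$ sorted. A convex combination representing the subtuple would thus give one representing $\mathbf t$.

(b) A combination representing the shortened tuple gives one for the original tuple by repeating the entry. A combination representing a tuple that begins with $\min U$ can only involve tuples that begin with $\min U$, because $|P_t|=t$.

(c) For each length $s\le r$, the tuples from $U'$ include all vertices of the polytope spanned by the tuples from $U$. The two polytopes are therefore equal. □

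**Theorem 2.** *Every quasi-concave evaluation function has an optimal partition of arity at most $k$ that is defined on essential cut points. No smaller set has this property. Every essential cut point is a segment border.*

**Proof:** A quasi-concave function attains its minimum over a polytope at a vertex, which proves the first claim. By Lemma 1(b), every essential cut point occurs in an extreme tuple of length exactly $r$. That tuple is the unique minimizer of a linear function, which proves the second.

Let $t\ne0,n$ be a bin border that is not a segment border, and let $t^-$ and $t^+$ be its neighbors in $U_0$. Then $P_t$ lies on the line segment from $P_{t^-}$ to $P_{t^+}$. In any tuple containing $t$ we can move all copies of $t$ to $t^-$, or all of them to $t^+$. The tuple is a convex combination of the two results, so it is not extreme. □

Elomaa and Rousu (2003) showed that ignoring a segment border can in general destroy optimality. Theorem 2 is consistent with this, since being essential depends on $k$ and on the whole sample. For large enough $k$ every segment border is essential.

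## 3. Random samples have few essential cut points

In this section the attribute values are distinct, so $U_0=[0,n]$. The class labels are independent, and the $i$-th label has distribution $\pi_i$. Every class probability is either zero or at least a constant $\gamma>0$. We call this a *random sample* with *variation*
$$V=\sum_{i<n}\|\pi_{i+1}-\pi_i\|_1 .$$
Independent examples with a continuously distributed attribute have independent labels after conditioning on the attribute values. In that case $V$ is at most the total variation of the conditional class distribution, whatever $n$ is.

If two or more classes are possible everywhere, adjacent labels differ with probability at least $\gamma$. The expected number of segment borders is then at least $\gamma(n-1)$. We show that very few of them are essential.

The main work is the case of a constant distribution. The idea is that a tuple is not extreme if slightly deformed copies of it, deformed in all directions, occur all around it. We prove that the deformed copies are nearly as frequent as the original. Thus either tuples of its shape are rare, or only those near the boundary of the convex hull of the $P_t$ can be extreme.

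### 3.1. Proof setting

In Sections 3.1–3.4 the labels are independent with a common distribution $\pi$. For convenience they are indexed by all integers. We drop the classes of probability zero. If one class remains, the last argument of Theorem 2 shows that $E_r(J)$ consists of the ends of the interval $J$. So assume $d=m-1\ge1$.

Let $Z_0=0$, and let $Z_t-Z_{t-1}$ consist of the first $d$ coordinates of $e_y-\pi$, where $e_y$ is the unit vector of the $t$-th label. Put $X_t=(t,Z_t)$. This is an invertible linear image of $P_t$, so we may use it in Definition 2.

Let $N$ be a large integer, and put
$$\Lambda=\log N,\qquad \delta=\Lambda^{-2}.$$
All constants depend only on $m$, $r$, and $\gamma$. We write $x\lesssim y$ for $x\le\Lambda^{O(1)}y$. A quantity is *negligible* if it is at most $e^{-\Omega(\Lambda^2)}$, and $\nu$ denotes such a quantity. A sum of $N^{O(1)}$ negligible quantities is negligible.

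Let $\mathcal R$ be the event that
$$\|Z_t-Z_s\|_\infty\le\Lambda\sqrt{|t-s|}\qquad\text{for all }s,t\in[-N^2,N^2].$$
By Hoeffding's inequality, $\mathcal R$ fails with negligible probability.

### 3.2. Positions near the boundary of the convex hull

We first bound the probability that the walk $Z$ stays almost on one side of some hyperplane.

**Lemma 2.** *Let $b\ge1$ and $0<L\le N$ be real. The probability that there is a vector $u$ with $\|u\|_1=1$ such that*
$$\|Z_i\|_\infty\le\Lambda\sqrt i\quad\text{and}\quad u\cdot Z_i\le b+\delta\sqrt i\qquad\text{for all }0\le i\le L$$
*is $\lesssim b/\sqrt L$.*

**Proof:** We may assume $L\ge1$. The unit sphere of the $\ell_1$-norm has a $(\delta/\Lambda)$-net of size $\Lambda^{O(1)}$. Replacing $u$ by the nearest net point changes $u\cdot Z_i$ by at most $\delta\sqrt i$. So fix $u$, and put
$$W_i=u\cdot Z_i,\qquad Y_i=b+2\delta\sqrt i-W_i .$$
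Let $T$ be the first $i\ge0$ with $Y_i<0$, and let $f(i)=\Pr\{T>i\}$. It suffices to show that $M=\max_{1\le i\le N}\sqrt i\,f(i)$ is $O(b)$.

The steps of $W$ have mean zero and absolute value at most one. Two of their values differ by at least $1/d$, so their variance is at least $\gamma^2/d^2$. We have $EW_i^4\le3i^2$, and Hölder's inequality gives $EW_i^2\le(E|W_i|)^{2/3}(EW_i^4)^{1/3}$. Hence $W_i^-=\max\{0,-W_i\}$ satisfies $EW_i^-=E|W_i|/2\ge c\sqrt i$ for a constant $c>0$.

If $T>i$, then $Y_i\ge W_i^-$. Both $W_i^-$ and the indicator of $T>i$ are non-increasing functions of the independent steps. Such functions are non-negatively correlated (Harris, 1960), so
$$E[Y_i\mathbf 1_{T>i}]\ge c\sqrt i\,f(i).$$
On the other hand, optional stopping gives $EY_{\min(i,T)}=b+2\delta E\sqrt{\min(i,T)}$, and $Y_T\ge-1$. Therefore, for $i\le N$,
$$E[Y_i\mathbf 1_{T>i}]\le b+1+2\delta\sum_{j=0}^{i-1}\bigl(\sqrt{j+1}-\sqrt j\bigr)f(j)\le b+1+2\delta+\delta(1+\Lambda)M .$$
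For large $N$ we have $\delta(1+\Lambda)\le c/2$, and the two bounds yield $M=O(b)$. □

Let $J$ be an interval and $\ell\ge1$ an integer. A set $T\subseteq J$ is *$\ell$-dense* if it meets every subinterval of $J$ of length $\ell$. A position $t\in J$ is *$\ell$-exposed in $J$* if $X_t\notin\operatorname{conv}\{X_s:s\in T\}$ for some $\ell$-dense set $T$.

**Lemma 3.** *Except with negligible probability, for all intervals $J\subseteq[0,N]$ and all $\ell$, the $\ell$-exposed positions of $J$ can be covered by $\Lambda^{O(1)}$ intervals of length $\ell$.*

**Proof:** The claim is trivial for $\ell\ge N$. By a union bound we may thus fix $\ell$ and $J$. To simplify notation let $J=[0,N']$. Assume $\mathcal R$, and put $b=2\Lambda\sqrt\ell$.

Call a multiple $z\in[\ell,N'-\ell]$ of $\ell$ *shallow* if there are $a$ and $u$, with $\|u\|_1=1$, such that
$$a(x-z)+u\cdot(Z_x-Z_z)\le b\qquad\text{for all }x\in[\ell,N'-\ell].\tag{1}$$

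Every exposed $t\in[2\ell,N'-2\ell]$ is within distance $\ell$ of a shallow position. To see this, take a function $\varphi(x)=ax+u\cdot Z_x$ that is larger at $t$ than anywhere on the dense set $T$. Since $T$ has points on both sides of $t$, we have $u\ne0$, and we scale so that $\|u\|_1=1$. For $x\in[\ell,N'-\ell]$ choose $s\in T$ with $|s-x|\le\ell$ and $as\ge ax$. Also choose a multiple $z$ of $\ell$ with $|z-t|\le\ell$ and $az\ge at$. Then
$$\varphi(x)\le\varphi(s)+b/2\le\varphi(t)+b/2\le\varphi(z)+b,$$
which is (1). It remains to count the shallow positions.

Only $O(1)$ of them are closer than $\ell$ to an end of $[\ell,N'-\ell]$. Divide the others into $O(\Lambda)$ groups according to the nearer end and the number $D=2^j\ell$ for which the distance to that end is at least $D$ and less than $2D$. Fix a group. Taking $x=z\pm D$ in (1) gives $|a|D\le b+\Lambda\sqrt D\le3\Lambda\sqrt D$. With $\rho=(\delta/(3\Lambda))^2$ it follows that
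$$u\cdot(Z_x-Z_z)\le b+\delta\sqrt{|x-z|}\qquad\text{whenever }|x-z|\le\rho D.\tag{2}$$

Consider fixed multiples $z_1<\dots<z_q$ of $\ell$ in the range of the group. Put $g_i=z_{i+1}-z_i\le D$ for $0<i<q$, and $g_0=g_q=D$. Suppose that $\mathcal R$ holds and all $z_i$ are shallow. By (2), the event of Lemma 2 occurs to the right of $z_i$ with $L=\rho g_i$. It also occurs to the left of $z_i$ with $L=\rho g_{i-1}$, for the reversed labels and the vector $-u$. Since $\rho<1/2$, these $2q$ events depend on disjoint sets of labels. Their joint probability is at most
$$\Lambda^{O(q)}\,\frac{\ell}{D}\prod_{i=1}^{q-1}\frac{\ell}{g_i}.$$

There are at most $D/\ell$ choices for $z_1$, and the sum of $\ell/g$ over the possible values of a gap is at most $1+\Lambda$. Hence the number $Q$ of shallow positions in the group satisfies
$$E\left[\binom Qq\mathbf 1_{\mathcal R}\right]\le\Lambda^{cq},$$
with $c$ independent of $q$. As $\binom Qq\ge(Q/q)^q$ for $Q\ge q$, the probability that $\mathcal R$ holds and $Q\ge2q\Lambda^c$ is at most $2^{-q}$. Take $q=\lceil\Lambda^2\rceil$. □

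### 3.3. Patterns and their neighbors

The shape of a tuple is given by its *gap vectors* $X_{t_{i+1}}-X_{t_i}$. A possible gap vector $(g,z)$ is *regular* if $1\le g\le N$ and $\|z\|_\infty\le\Lambda\sqrt g$. We cover the regular vectors by $\Lambda^{O(1)}$ deterministic convex *cells*. Each cell $\sigma$ has a *scale* $h$ and, for every sign vector $\xi\in\{-1,1\}^m$, a convex *neighbor* $\sigma^\xi$.

A regular vector with $g<\Lambda^7$ forms a *short* cell by itself. Its scale is $g$, and all its neighbors equal the cell.

A *long* cell has a regular center $(h,z_0)$ with $h\ge\Lambda^7$, and its scale is $h$. In connection with this cell we measure the first coordinate in units of $\delta h$ and the others in units of $\delta\sqrt h$, and use the maximum norm. The cell is the closed box of radius 1 around its center. The neighbor $\sigma^\xi$ is the closed box of radius 2 whose center is displaced by $3\xi$ units.

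To choose the long cells, divide the regular vectors with $g\ge\Lambda^7$ and $2^j\le g<2^{j+1}$ by a grid with sides $\delta2^j,\delta2^{j/2},\dots,\delta2^{j/2}$. From each non-empty grid box take one of these vectors as a center. This gives $\Lambda^{O(1)}$ cells in all.

In a cell of scale $h$ and in its neighbors, the first coordinate lies between $h/2$ and $2h$. Moreover,
$$\xi_j(v'_j-v_j)\ge0\qquad\text{for all }v\in\sigma,\ v'\in\sigma^\xi,\text{ and all coordinates }j.\tag{3}$$

We need one estimate for a long cell. Put $\chi(z)=\sum_{j=1}^m z_j^2/\pi(j)$, where $z_m=-(z_1+\dots+z_d)$. Let $g$ be an integer with $|g-h|\le4\delta h$. Let $C\subseteq\mathbb R^d$ be a cube of radius 1 or 2 units whose center is within 3 units of $z_0$. Then
$$\Pr\{Z_g\in C\}=\Theta(\omega),\qquad\text{where }\omega=\delta^d e^{-\chi(z_0)/(2h)}.\tag{4}$$
Indeed, $C$ contains $\Theta((\delta\sqrt h)^d)$ possible values $z$ of $Z_g$, all of norm $O(\Lambda\sqrt h)$. By Stirling's formula each has probability
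$$\Theta(g^{-d/2})\exp\bigl(-\chi(z)/(2g)+O(\Lambda^3/\sqrt h)\bigr).$$
Here $\Lambda^3/\sqrt h=O(1)$ and $\chi(z)/g-\chi(z_0)/h=O(\delta\Lambda^2)=O(1)$.

A *pattern* $\sigma=(\sigma_1,\dots,\sigma_s)$ is a sequence of $s<r$ cells. Its scale is the largest scale of its cells, or 1 if $s=0$. A *neighbor* $\tau$ of the pattern is obtained by replacing each cell with one of its neighbors. An *occurrence* of $\sigma$ is a tuple $t_0<\dots<t_s$ with $X_{t_i}-X_{t_{i-1}}\in\sigma_i$ for all $i$. Let $p_\sigma(L)$ be the probability that a given interval of length $L$ contains an occurrence. The same definitions apply to $\tau$. If the scale is $h$, every occurrence of $\sigma$ or $\tau$ spans a length of at most $2rh$.

**Lemma 4.** *Let $\tau$ be a neighbor of a pattern $\sigma$ of scale $h$, and let $4rh\le L\le4rN$. Then $p_\sigma(L)\lesssim p_\tau(L)+\nu$.*

**Proof:** We use induction on $s$. If there is no long cell, then $\tau=\sigma$. Otherwise put $L_0=4rh$ and $j=\lfloor L/L_0\rfloor\le N$. Every occurrence in $[0,L]$ lies in one of at most $5j$ intervals of length $L_0$ that start at multiples of $L_0/2$. Also, $[0,L]$ contains $j$ intervals of length $L_0$ that share no labels. Thus
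$$p_\sigma(L)\le\min\{1,5j\,p_\sigma(L_0)\},\qquad p_\tau(L)\ge\tfrac12\min\{1,j\,p_\tau(L_0)\},$$
and it suffices to treat $L=L_0$.

Let $\sigma_i$ be a cell of scale $h$. It is long; let its center be $(h,z_0)$. Write $\sigma=(\sigma',\sigma_i,\sigma'')$ and $\tau=(\tau',\tau_i,\tau'')$. Put $\mu=\lfloor\delta^2h/(4\Lambda^2)\rfloor$. For large $N$,
$$\mu\ge1,\qquad L_0/\mu\lesssim1,\qquad 2\mu+1\le\delta h,\qquad 2\Lambda\sqrt\mu\le\delta\sqrt h .$$

We first bound $p_\sigma(L_0)$ from above. Suppose that $\mathcal R$ holds and $[0,L_0]$ contains an occurrence of $\sigma$. Round $t_{i-1}$ up and $t_i$ down to multiples $x$ and $x'$ of $\mu$. Then $|x'-x-h|\le2\delta h$, and three events take place:

- $[0,x]$ contains an occurrence of $\sigma'$;
- $Z_{x'}-Z_x$ is within 2 units of $z_0$;
- $[x',L_0]$ contains an occurrence of $\sigma''$.

For fixed $x$ and $x'$ these events are independent. There are $\Lambda^{O(1)}$ pairs $(x,x')$, so (4) gives
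$$p_\sigma(L_0)\lesssim p_{\sigma'}(L_0)\,\omega\,p_{\sigma''}(L_0)+\nu.\tag{5}$$

Next we bound $p_\tau(L_0)$ from below. Let $(h',z')$ be the center of $\tau_i$, and put $g=\lfloor h'\rfloor$. Consider three independent events:

- some occurrence of $\tau'$ ends in $[-\mu,0]$;
- $Z_g$ is within 1 unit of $z'$;
- some occurrence of $\tau''$ begins in $[g,g+\mu]$.

An interval of length $L_0$ is covered by $\Lambda^{O(1)}$ intervals of length $\mu$. By translation invariance, the first event therefore has probability $\gtrsim p_{\tau'}(L_0)$ and the third has probability $\gtrsim p_{\tau''}(L_0)$. The second has probability $\Theta(\omega)$ by (4).

If all three hold together with $\mathcal R$, the gap vector between the two occurrences is within 2 units of $(h',z')$. They then combine into an occurrence of $\tau$. Position 0 lies between its ends, so it is contained in $[-2rh,2rh]$. Hence
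$$p_{\tau'}(L_0)\,\omega\,p_{\tau''}(L_0)\lesssim p_\tau(L_0)+\nu.\tag{6}$$
Apply the induction hypothesis to $\sigma'$ and $\sigma''$ in (5), and then use (6). □

### 3.4. Constant class distribution

We can now carry out the plan described at the beginning of the section.

**Theorem 3.** *Let the labels be independent and identically distributed. Except with negligible probability, $|E_r(J)|\le\Lambda^{O(1)}$ for all intervals $J\subseteq[0,N]$.*

**Proof:** We use induction on $r$. If $t\in E_1(J)$, then the 1-dense set $J\setminus\{t\}$ shows that $t$ is 1-exposed, and Lemma 3 applies.

Let $r\ge2$. For a pattern $\sigma$ with $r-1$ cells and scale $h$, define
$$L=4rh,\qquad p=\min_\tau p_\tau(L),\qquad M=\min\{N,\lceil\Lambda^2/p\rceil\},\qquad \ell=2ML .$$
Here $\tau$ ranges over the neighbors of $\sigma$, and $M=N$ if $p=0$. Except with negligible probability, the following two statements hold for all $\sigma$.

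(i) *Every subinterval of $[0,N]$ of length $ML$ contains an occurrence of every neighbor of $\sigma$.*

This is vacuous if $M=N$. Otherwise a given interval misses a given neighbor with probability at most $(1-p)^M\le e^{-\Lambda^2}$.

(ii) *For every interval $I$ of length $\ell$ that starts in $[0,N]$, there are $\Lambda^{O(1)}$ intervals of length $L$ such that each occurrence of $\sigma$ beginning in $I$ lies in one of them.*

To see this, cut $I$ into $4M$ pieces of length $L/2$. An occurrence that begins in the piece $[y,y+L/2]$ lies in the window $[y,y+L]$. Alternate windows are independent. The number of windows containing an occurrence is thus a sum of two binomial variables. By Lemma 4, each has mean
$$2Mp_\sigma(L)\lesssim Mp+N\nu\lesssim1 .$$
A binomial variable exceeds $x$ with probability at most $2^{-x}$ when $x$ is at least six times its mean. Choosing also $x\ge\Lambda^2$ proves (ii).

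Now assume (i), (ii), $\mathcal R$, the conclusion of Lemma 3, and the claim for $r-1$. Let $\mathbf t$ be extreme in $J$, of length at most $r$. If it has fewer than $r$ distinct entries, they belong to $E_{r-1}(J)$ by Lemma 1(b). Otherwise $\mathbf t=(t_1<\dots<t_r)$ is an occurrence of a pattern $\sigma$ with $r-1$ cells. We claim that $t_1$ is $\ell$-exposed in $J$.

Represent $\mathbf t$ by $(X_{t_1},v)$, where $v$ lists its gap vectors. This is an invertible linear image of $P(\mathbf t)$. Every $\xi\in\{-1,1\}^{m(r-1)}$ determines a neighbor $\sigma^\xi$. Let $T_\xi$ be the set of first entries of the occurrences of $\sigma^\xi$ in $J$ other than $\mathbf t$. By (i), every subinterval of $J$ of length $\ell$ contains two different occurrences. Hence $T_\xi$ is $\ell$-dense.

Suppose that $t_1$ is not $\ell$-exposed. Then, for every $\xi$, the vector $X_{t_1}$ is a convex combination of the $X_s$ with $s\in T_\xi$. Applying the same coefficients to the corresponding occurrences gives a point $(X_{t_1},v^\xi)$ in the convex hull of the tuples other than $\mathbf t$. Neighbors are convex, so (3) gives $\xi_j(v^\xi_j-v_j)\ge0$ for all $j$.

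For any vector $u$, choosing $\xi$ to match the signs of $u$ gives $u\cdot v^\xi\ge u\cdot v$. No hyperplane can therefore strictly separate $v$ from the points $v^\xi$, and $v$ lies in their convex hull. Then $(X_{t_1},v)$ is a convex combination of other tuples. This contradiction proves the claim.

By Lemma 3 and (ii), every extreme occurrence of $\sigma$ in $J$ lies in one of $\Lambda^{O(1)}$ intervals of length $L=4rh$. Divide each of them into $O(1)$ intervals $I$ of length less than $h/2$. An occurrence has a gap of length at least $h/2$, so at most $r-1$ of its entries lie in any one $I$. By Lemma 1(a) these entries belong to $E_{r-1}(I\cap J)$, which has $\Lambda^{O(1)}$ elements. Summing over the intervals $I$ and the $\Lambda^{O(1)}$ patterns completes the proof. □

### 3.5. Varying class distribution

We return to general random samples. A run of $s$ consecutive examples is *calm* if $s\Delta^2<\gamma^2$, where $\Delta$ is the largest $\ell_1$-distance between two of their distributions. The run of examples $i,\dots,j$ occupies the positions $[i-1,j]$. Let $w$ be the least number of calm runs into which the sample can be divided. For a piecewise constant distribution, $w$ is at most the number of pieces.

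**Theorem 4.** *There is a constant $c=c(k,m,\gamma)$ such that, with probability $1-e^{-\Omega(\log^2n)}$, a random sample has at most $w\log^cn$ essential cut points. Moreover,*
$$w\le1+(2nV^2/\gamma^2)^{1/3}.$$
*Thus, when $V$ is bounded, with this probability a single set of $O(n^{1/3}\log^cn)$ segment borders contains an optimal partition of arity at most $k$ for every quasi-concave evaluation function.*

**Proof:** Consider a calm run of $s$ examples, and let $\pi$ be its first distribution. Since $\Delta<\gamma$, all distributions in the run have the same support. Let $\Pr_\pi$ refer to labels drawn independently from $\pi$. Under $\Pr_\pi$, the likelihood ratio of the true distribution of the run has second moment
$$\prod_i\Bigl(1+\sum_{j:\pi(j)>0}\frac{(\pi_i(j)-\pi(j))^2}{\pi(j)}\Bigr)\le e^{s\Delta^2/\gamma}\le e .$$
By the Cauchy–Schwarz inequality, every event $A$ determined by the run satisfies
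$$\Pr(A)\le\sqrt{e\,{\Pr}_\pi(A)}.\tag{7}$$
Theorem 3 therefore holds within a calm run for any large $N\ge s$. Take $N=n$, apply a union bound over the runs, and add up their contributions using Lemma 1(a). This proves the first claim.

To bound $w$, form maximal calm runs from left to right. Suppose there are $w'\ge w$ of them. Let the $j$-th have $s_j$ examples, and let $V_j$ be the sum of $\|\pi_{i+1}-\pi_i\|_1$ over its examples $i$. For $j<w'$, maximality gives $(s_j+1)V_j^2\ge\gamma^2$. By Hölder's inequality,
$$(w'-1)\gamma^{2/3}\le\sum_{j<w'}(s_j+1)^{1/3}V_j^{2/3}\le(2n)^{1/3}V^{2/3}.\qquad\square$$

### 3.6. Discussion

The exponent in Theorem 4 cannot be lowered, even if we only wish to preserve the optima of cost-weighted versions of *TSE*. The reason is the familiar cube-root balance between trend and noise (cf. Groeneboom, 2011).

**Theorem 5.** *Let $m=2$ and $k\ge2$, and let example $i$ have class 1 with probability $1/4+i/(2n)$. With probability $1-e^{-\Omega(\log^2n)}$, every set of cut points that contains an optimal partition of arity at most $k$ for each cumulative function has $\Omega(n^{1/3}/\log^{2/3}n)$ elements.*

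**Proof:** Put $\Lambda=\log n$. With the stated probability, in every run of $\ell$ examples the frequency of class 1 is within $\Lambda\sqrt\ell$ of its mean. Assume this.

For a position $t$ between $n/4$ and $3n/4$, put $\theta=1/4+t/(2n)$. Charge $1-\theta$ for misclassifying an example of class 1, and $\theta$ for one of class 2. Letting each subset predict its cheaper class defines a cumulative function. On example $i$, the expected cost of predicting class 2 minus that of predicting class 1 is $(i-t)/(2n)$.

Compare an optimal partition with the rule that predicts class 2 up to $t$ and class 1 after it. The partition costs no more than the rule. They disagree on at most $k+1$ runs, each lying on one side of $t$.

Put $\ell_0=(n\Lambda)^{2/3}$ and $A=\ell_0^2/n=\Lambda\sqrt{\ell_0}$. On a run of disagreement with $\ell=x\ell_0$ examples, the excess cost of the partition is at least
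$$\frac{\ell(\ell-1)}{4n}-\Lambda\sqrt\ell\ \ge\ A\Bigl(\frac{x^2}4-\sqrt x-\frac14\Bigr).$$
This is always at least $-A$, and it exceeds $kA$ when $x$ is larger than a constant depending on $k$. Hence every run of disagreement has $O(\ell_0)$ examples.

It follows that every optimal partition has a cut within distance $O(\ell_0)$ of $t$. Since this holds for every $t$, we need $\Omega(n/\ell_0)$ cut points. □

## 4. Every sample has sublinearly many essential cut points

We now drop all assumptions on the sample and allow arbitrary bins. The reduction is weaker, but it is still by a power of $n$. We begin with a single cut, adapting the proof of the cube lemma of Szemerédi (1969).

**Lemma 5.** *Let $A$ be a set of positions in an interval of length $N\ge1$. If no $P_t$ with $t\in A$ is a convex combination of the others, then $|A|=O(N^{1-\varepsilon_1})$, where $\varepsilon_1=(m+1)^{-m}$.*

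**Proof:** Let $|A|=\rho N\ge4$, and note that $\rho\le2$. At least $|A|/4$ pairs of consecutive elements of $A$ are at distance at most $2/\rho$. Their frequency differences take at most $(4/\rho)^m$ values. So there are a vector $v_1\ne0$ and a set $A_1\subseteq A$, of size at least $(\rho/4)^{m+1}N$, such that $P_t+v_1\in\{P_s:s\in A\}$ for all $t\in A_1$.

Repeat the argument with $A_1$, and so on. This gives sets of size $|A_j|=\Omega(\rho^{(m+1)^j}N)$. If $\rho\ge CN^{-\varepsilon_1}$ for a large constant $C$, then $A_1,\dots,A_m$ all have at least four elements, and we can take $m+1$ steps. We obtain a point $x$ and non-zero vectors $v_1,\dots,v_{m+1}$ such that $x+\sum_{i\in I}v_i\in\{P_s:s\in A\}$ for every index set $I$.

Take a non-trivial linear relation $\sum_ic_iv_i=0$, and let $y=x+\sum_{c_i<0}v_i$. By hypothesis, $y$ is the unique maximizer of some linear function $u$ on $\{P_s:s\in A\}$. This set contains $y+v_i$ when $c_i>0$, and $y-v_i$ when $c_i<0$. Thus $c_i\,u\cdot v_i<0$ whenever $c_i\ne0$, which contradicts the relation. □

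**Theorem 6.** *Define $\varepsilon_r=\varepsilon_1\varepsilon_{r-1}/(mr)$ for $r\ge2$. If $U$ lies in an interval of length $N\ge1$, then $|E_r(U)|=O(N^{1-\varepsilon_r})$.*

**Proof:** Lemma 5 is the case $r=1$. For $r\ge2$, divide the interval into $O(N/L)$ pieces of at most $L=\lceil N^{\varepsilon_1/(mr)}\rceil$ positions.

Consider first the extreme tuples that have at most $r-1$ entries in each piece. By Lemma 1(a) and induction, they use $O((N/L)L^{1-\varepsilon_{r-1}})=O(N^{1-\varepsilon_r})$ positions.

Each remaining extreme tuple lies in one piece. There are at most $L^{m(r-1)}$ possibilities for its list of differences $P_{t_{i+1}}-P_{t_i}$. Among the extreme tuples with a given list, no vector $P_{t_1}$ is a convex combination of the others, since the same combination would represent the whole tuple. By Lemma 5, the number of remaining tuples is $O(L^{m(r-1)}N^{1-\varepsilon_1})=O(N^{1-\varepsilon_1/r})$. □

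No single positive exponent works for all numbers of classes, as the sphere construction of Behrend (1946) shows. For $m\ge4$, the pigeonhole principle gives $\Theta(R^{m-3})$ vectors $v\in\{1,\dots,R-1\}^m$ with a common coordinate sum and a common Euclidean norm. For each of them, let a bin with frequencies $v$ be followed by one with frequencies $(R,\dots,R)-v$. Then $n=\Theta(R^{m-2})$. Orthogonal projection along $(1,\dots,1)$ maps the borders inside the pairs to distinct points of a sphere, and all other borders to its center. Thus $\Omega(n^{1-1/(m-2)})$ cut points are essential already for $k=2$.

## 5. Algorithms for elimination and search

### 5.1. Static elimination of candidates

Computing $E_r(U_0)$ directly would cost more than the search that we want to speed up. Lemma 1 lets us work on small sets instead. The algorithm in Table 1 merges candidate lists from the bottom up and filters a list whenever it is short. For a single cut, Pishchagina et al. (2023) use a related dyadic scheme.

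*Table 1.* The elimination algorithm. The threshold is $B=\lceil n^{1/(4r)}\rceil$.

```
procedure Reduce(J)
input: an interval J of positions.

(1)  if J is a single position, return U0 ∩ J;
(2)  divide J into halves J1 and J2;
(3)  C ← concatenation of Reduce(J1) and Reduce(J2);
(4)  if |C| ≤ B then C ← E_r(C);
(5)  return C;
```

We compute the vectors $P_t$ and call *Reduce*$([0,n])$. From the result we delete the positions other than $0$ and $n$ that are not segment borders.

On line 4 there are $O(|C|^r)$ tuples to test. A tuple $\mathbf t$ is extreme if and only if some $u$ satisfies $u\cdot(P(\mathbf t)-P(\mathbf t'))\ge1$ for all other tuples $\mathbf t'$ of the same length. A linear program with a fixed number of variables can be solved in time linear in the number of constraints (Megiddo, 1984). Line 4 thus takes $O(|C|^{2r})=O(\sqrt n)$ time. With linked lists the other lines take constant time, apart from the recursive calls.

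**Theorem 7.** *The algorithm retains all essential cut points. On every sample it runs in $O(n^{3/2})$ time and retains $O(n^{1-\varepsilon})$ positions, where $\varepsilon=\varepsilon_r/(4r)$. On a random sample of bounded variation it runs in $O(n)$ expected time, and with probability $1-e^{-\Omega(\log^2n)}$ it retains at most $w\log^{O(1)}n$ positions.*

**Proof:** By induction and Lemma 1(a), the set formed on line 3 contains $E_r(U_0\cap J)$. By Lemma 1(c), filtering it yields exactly $E_r(U_0\cap J)$. The final deletion is safe by Theorem 2.

There are $O(n)$ calls, which gives the worst-case time. Every interval with at most $B$ positions is filtered, and the recursion has $O(n/B)$ maximal such intervals. By Theorem 6 they return $O(nB^{-\varepsilon_r})=O(n^{1-\varepsilon})$ positions in total.

For a random sample, fix a division into $w=O(n^{1/3})$ calm runs. Call an interval of the recursion *inner* if it lies within the positions of one run. Each level has at most $w$ other intervals, so these take $O(w\sqrt n\log n)=O(n)$ time altogether.

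By Theorem 3 and (7), with probability $1-e^{-\Omega(\log^2n)}$ every inner interval $J$ has $|E_r(J)|\le\log^{O(1)}n\le B/2$. The complementary event contributes $o(1)$ to the expected time. On the event itself, induction shows that every inner interval is filtered. There are $O(w\log n)$ maximal inner intervals, which proves the bound on the output.

On the same event, the work at an inner interval $J$ is $O((|E_r(J_1)|+|E_r(J_2)|)^{2r})$. Apply Theorem 3 and (7) again, now with $N=|J|$. The unconditional expectation of this quantity is $O(\log^{c}|J|)$ for a constant $c$. The total expected work is therefore $O(\sum_{j\ge1}n2^{-j}j^{c})=O(n)$. □

### 5.2. Searching the remaining candidates

Suppose that $K$ positions remain. A cumulative function, and hence also *IG*, is optimized on them in $O(K^2)$ time by the usual dynamic program. Its table has $k$ layers of $K$ entries, and each entry is the best of at most $K$ extensions of entries in the previous layer.

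For *GR* and *ND* we use fractional programming, as Liu et al. (2004) did. The parametric search of Megiddo (1979) gives a worst-case bound.

**Theorem 8.** *Let $k$ and $m$ be fixed, and let the sample be sorted. For any cumulative function, and for IG, GR, and ND, an optimal partition of arity at most $k$ can be found deterministically in $O(n^{2-\varepsilon})$ time. On a random sample of bounded variation the same algorithm takes $O(n)$ expected time.*

**Proof:** By Theorems 1, 2, and 7 it suffices to search the $K$ remaining positions in $O(K^2\log K)$ time. This is $O(n^{2-\varepsilon})$ on every sample, and its expectation on the random samples is $n^{2/3}\log^{O(1)}n$.

Only *GR* and *ND* need an argument. Let $D$ be $\kappa$ or $\lambda$, and let $\theta^*\in[0,1]$ be the maximum of $IG/D$. Let $\Psi(\theta)$ be the maximum of $IG-\theta D$ over the partitions defined on the remaining positions. Up to the constant $H(S)$, this objective is a sum over the subsets. Dynamic programming therefore computes $\Psi(\theta)$ in $O(K^2)$ time. For $\theta\ge0$ we have $\theta<\theta^*$ if and only if $\Psi(\theta)>0$. If $\Psi(0)=0$, every partition is optimal, so assume $\theta^*>0$.

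We fill in the table with $\theta$ left as a variable. We maintain numbers $\alpha<\theta^*\le\beta$, initially $0$ and $1$, such that each entry computed so far is attained by one fixed partition of its prefix for all $\alpha\le\theta\le\beta$. Each entry of the next layer is then the upper envelope of at most $K$ linear functions of $\theta$.

Compute these envelopes and sort their $O(K^2)$ breakpoints. A binary search with $O(\log K)$ evaluations of $\Psi$ narrows the range until no breakpoint lies strictly between $\alpha$ and $\beta$. This restores the invariant in $O(K^2\log K)$ time.

After $k$ layers, one partition maximizes $IG-\theta D$ for all $\alpha\le\theta\le\beta$. Its value at $\alpha$ is positive, so $D\ge IG>0$. Its value at $\theta^*$ is non-negative, so its ratio is $\theta^*$. □

## 6. Conclusions and further work

Segment borders can be recognized by comparing two adjacent bins, but noise makes them numerous. Using the arity bound and the whole sample, we reduced the candidates by a power of $n$ while keeping an optimum of every quasi-concave evaluation function. On random samples of bounded variation about $n^{1/3}$ candidates remain, and in general that many are needed. Exact multisplitting then takes linear expected time after sorting.

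These results are asymptotic. The powers of the logarithm in our proofs grow quickly with $k$ and $m$, the worst-case exponent $\varepsilon$ is very small, and we have not evaluated the algorithm empirically. A practical version would need a cheaper filter than the enumeration of tuples.

Two theoretical questions remain. Our analysis assumes that positive class probabilities are bounded from below, and we do not know the right bound when they may tend to zero. The exact worst-case number of essential cut points is also not determined here, even for two classes and three intervals.
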